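\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{One boundary control for all velocities: simultaneous approximate controllability of the wave equation in generic domains of dimension $d\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: We study the wave equation in a bounded domain when the velocity is an unknown constant in a compact subset of $(0,\infty)$, for instance an interval. In dimension $d\geq2$ we prove that one Dirichlet control, independent of the velocity, drives all the solutions arbitrarily close to a given target, uniformly in the velocity. It suffices that the controlled part of the boundary be smooth but nowhere in a fixed Gevrey class of order $s>1$. This holds for every open part of the boundary of a generic smooth domain. Any time above the approximate controllability threshold of the slowest wave is allowed, and this threshold is optimal. The same conclusion holds, in an explicit time, in a plane domain controlled on a segment issuing from a corner whose angle is an irrational multiple of $\pi$. For an interval of velocities it fails at all times in intervals, boxes and balls. In the smooth case, if the slowest wave is also exactly observable in a shorter time and the data are regular enough, the control can be chosen so that the average over an interval of parameters hits the target exactly.}

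\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded connected open set with Lipschitz boundary $\Gamma$, and let $\Gamma_0$ be a nonempty open part of $\Gamma$ which is of class $C^\infty$. We study the family of systems
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_{tt}-\sigma\Delta u=0 & \text{in }\Omega\times(0,T),\\
u=f\chi_{\Gamma_0} & \text{on }\Gamma\times(0,T),\\
(u,u_t)(0)=U^0 & \text{in }\Omega .
\end{array}\right.
\end{equation}
The constant $\sigma$ is the square of the velocity. We only know that it belongs to a compact set $\Upsilon\subset(0,\infty)$, and we write $\sigma_0=\min\Upsilon$. The control $f=f(x,t)$ cannot depend on $\sigma$. A coefficient $a(\sigma)$ with $0<a_m\le a(\sigma)\le a_M$ is covered by taking $\Upsilon=[a_m,a_M]$.

The problem is the following. Given $U^0$, a target $U_T$ and $\varepsilon>0$, find $f$ such that
\begin{equation}\label{goal}
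\|(u,u_t)(T;\sigma)-U_T\|<\varepsilon\qquad\text{for every }\sigma\in\Upsilon .
\end{equation}
Such a control does its job whatever the true velocity is.

When $\Upsilon$ is an interval, (\ref{goal}) looks too ambitious: the family of final states depends on the $d+1$ variables $(x,\sigma)$, while the control depends on $d$ variables. The usual substitute is the averaged controllability of Zuazua \cite{Z}, where only the mean in $\sigma$ of the final states is prescribed (see also \cite{LuZ}). For waves it was obtained for two equations in \cite{LaZ} and for perturbations of a Dirac mass in \cite{LoZ}. Our starting point is the work of Abdelli and Castro \cite{AC}. They turn to the average because a common target does not seem attainable, and they approximate averaged controls of (\ref{sys}) under an observability hypothesis. From experiments in an interval and in a square they conjecture that such controls exist in large time. Their one-dimensional experiments also show that the individual solutions may end far from the target.

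Simultaneous controllability of waves with different velocities is known for \emph{finitely many} velocities and an \emph{interior} control, under the geometric control condition \cite{LaZ,Niu}. Lazar \cite{La} treats countable families, and observes one component with an isolated velocity up to a compact remainder. Controls whose effect is insensitive to first order in a parameter are studied in \cite{ELP}. Property (\ref{goal}) is also called uniform ensemble controllability; see \cite{DS} for finite dimensional systems and the survey \cite{LL}. We know of no earlier result giving (\ref{goal}) for a continuum of velocities, even with an interior control.

We show that (\ref{goal}) holds in most domains, and that the domains in which one usually computes are exceptional. For $E\subset\overline\Omega$ put
$$
L(E)=\sup_{x\in\Omega}d_\Omega(x,E),
$$
where $d_\Omega(x,E)$ is the infimum of the lengths of the paths from $x$ to $E$ that stay in $\Omega$, except perhaps for their endpoint. The results are these.
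\begin{enumerate}
\item Let $d\ge2$ and $s>1$, and suppose that no open piece of $\Gamma_0$ is Gevrey of order $s$. Then (\ref{goal}) can be achieved in every time $T>2L(\Gamma_0)/\sqrt{\sigma_0}$, even if $U^0$ and $U_T$ depend continuously on $\sigma$. This is Theorem \ref{main}, our main result. In a generic smooth domain it applies to every $\Gamma_0$, however small.
\item The same holds for $T>2L(\{P\})/\sqrt{\sigma_0}$ if $d=2$ and $\Gamma_0$ contains a segment issuing from a straight-sided corner $P$ whose angle is an irrational multiple of $\pi$ (Theorem \ref{corner}).
\item With a control in a nonempty open set $\omega\subset\Omega$, it holds in every $\Omega$ for $T>2L(\omega)/\sqrt{\sigma_0}$ (Theorem \ref{interior}).
\item The time threshold in 1 is optimal. If $\Upsilon$ contains an interval, one cannot take $\varepsilon=0$, and in intervals, boxes and balls (\ref{goal}) fails for every $T$ and $\Gamma_0$ (Proposition \ref{neg}).
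\item In the situation of 1, let $\Gamma$ be smooth, let $\Upsilon$ be an interval, and let the slowest wave be exactly observable in a time smaller than $T$. For regular enough data, a single control gives both (\ref{goal}) and exact controllability in average (Theorem \ref{average}). For these domains and data, this proves the large time controllability conjectured in \cite{AC}.
\end{enumerate}

By duality, we must show that a superposition $w$ of waves with different velocities is trivial if $\partial_\nu w=0$ on $\Gamma_0$ during a long enough time. This function need not solve any useful differential equation. We proceed in two steps.

First, we regard the conditions $\partial_\nu w=0$ and $\Delta^kw=0$, $k\geq0$, on $\Gamma_0$ as a free boundary problem for an infinite chain of equations. We prove that the boundary is Gevrey near any point where $\partial_\nu\Delta w\neq0$. On a boundary that is nowhere Gevrey, the single condition $\partial_\nu w=0$ therefore generates all the conditions $\partial_\nu\Delta^kw=0$. Second, we view each fast wave as a slow wave travelling obliquely in the cylinder $\Omega\times\R$. Then $w$ is the trace of a solution of one wave equation, and the conditions just obtained allow us to apply Holmgren's theorem to it.

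Several ingredients have a history. The hodograph transform in free boundary problems is due to Kinderlehrer, Nirenberg and Spruck \cite{KN,KNS}, who treat finite systems, and we localize the estimates as Kato does in \cite{Ka}. Free boundary regularity has been used to exclude invisible waves in scattering \cite{CV,SS}, and to prove a generic spectral property with consequences in control \cite{Bou}. Corners were used for unique continuation in a control problem in \cite{OP}. The additional variable is a device of Dyson \cite{Dy}, and Lemma \ref{shear} is an elementary relative of the vanishing theorems in \cite{Bo,Le}.

Section \ref{s2} reduces the problem to unique continuation. Sections \ref{s3} and \ref{s4} contain the second and the first step, respectively. In section \ref{s5} we obtain the boundary controls. Section \ref{s6} gives the negative results, and section \ref{s7} deals with the average.

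\section{Dual characterization of the simultaneous controllability}\label{s2}

Functions are real valued. Let $A$ be minus the Dirichlet Laplacian, with orthonormal eigenfunctions $e_j$ and eigenvalues $\lambda_j^2$. Recall that $\lambda_j\ge cj^{1/d}$. For $r\in\R$ we set
$$
\HH^r=\Big\{\sum_j v_je_j:\ \sum_j\lambda_j^{2r}v_j^2<\infty\Big\},\qquad \E^r=\HH^{r+1}\times\HH^r .
$$
Thus $\E^0=H^1_0\times L^2$ and $\E^{-1}=L^2\times H^{-1}$. We identify the dual of $\E^r$ with $\E^{-r-1}$ through
$$
\langle(u^0,u^1),(\phi^0,\phi^1)\rangle=\sum_j(u^1_j\phi^0_j-u^0_j\phi^1_j).
$$
By local elliptic regularity, for each compact $K\subset\Omega\cup\Gamma_0$ and each $l$ there are $k$ and $C$ such that
\begin{equation}\label{reg}
\|v\|_{C^l(K)}\le C\|A^kv\|_{L^2(\Omega)} .
\end{equation}

The Fourier coefficients of the solution of (\ref{sys}) satisfy
\begin{equation}\label{modes}
u_j''+\sigma\lambda_j^2u_j=-\sigma\int_{\Gamma_0}f\,\partial_\nu e_j\,d\gamma .
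\end{equation}
Let $U_f(\sigma)$ be the state at time $T$ when $U^0=0$. If $f\in C_c^\infty(\Gamma_0\times(0,T))$, integration by parts in time and (\ref{reg}) show that $U_f\in C(\Upsilon;\E^r)$ for all $r$. Moreover,
\begin{equation}\label{dual}
\langle U_f(\sigma),\Phi\rangle=-\sigma\int_0^T\!\!\int_{\Gamma_0}f\,\partial_\nu\phi\,d\gamma\,dt,
\end{equation}
where $\phi$ solves the adjoint system
\begin{equation}\label{adj}
\phi_{tt}+\sigma A\phi=0,\qquad(\phi,\phi_t)(T)=\Phi .
\end{equation}
For nonsmooth $\Phi$, the right hand side of (\ref{dual}) means the sum over the modes, which converges absolutely and uniformly in $\sigma$.

\begin{defn}
System (\ref{sys}) is \textbf{simultaneously approximately controllable} in time $T$ if, for all $r\in\R$, $U^0,U_T\in C(\Upsilon;\E^r)$ and $\varepsilon>0$, there is $f\in C_c^\infty(\Gamma_0\times(0,T))$ such that
$$
\max_{\sigma\in\Upsilon}\|(u,u_t)(T;\sigma)-U_T(\sigma)\|_{\E^r}<\varepsilon .
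$$
\end{defn}

Throughout the paper we fix numbers $1\le a_1\le a_2\le\cdots$ such that
\begin{equation}\label{an}
a_n\le C^n,\qquad\sum_{n\ge1}\frac1{na_n}<\infty,
\end{equation}
and we put $M_0=1$ and $M_n=n!\,a_1\cdots a_n$. For each $j$ we have $M_{n+j}\le C_j^{n+1}M_n$. A function $g$ is \emph{of class} $C^M$ if, locally, $|\partial^\beta g|\le C^{|\beta|+1}M_{|\beta|}$ for all $\beta$. The choice $a_n=n^{s-1}$ gives the Gevrey class of order $s>1$. The choice $a_n=\log^2(e+n)$ gives a class contained in all of these. By (\ref{an}), $C^M$ contains nonnegative functions with integral one and arbitrarily small support \cite[Section 1.3]{Ho}.

\begin{defn}
A \textbf{regular family} consists of a finite positive Borel measure $\mu$ on $\Upsilon$ and of solutions $\psi(t;\sigma)$, $t\in\R$, of $\psi_{tt}+\sigma A\psi=0$, Borel measurable in $\sigma$, such that
\begin{equation}\label{fam}
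\sup_{t,\sigma}\|A^k\psi(t;\sigma)\|_{L^2}\le C^{k+1}M_{2k},\qquad k\ge0 .
\end{equation}
Its \textbf{superposition} is $w(t)=\int_\Upsilon\psi(t;\sigma)\,d\mu(\sigma)$. The family is \textbf{trivial} if $\psi(\cdot\,;\sigma)=0$ for $\mu$-almost every $\sigma$.
\end{defn}

By (\ref{reg}) and the equation, each derivative of $\psi$ in $(x,t)$ is bounded on $K\times\R\times\Upsilon$ when $K\subset\Omega\cup\Gamma_0$ is compact. So we can differentiate under the integral sign. The function $w$ also satisfies (\ref{fam}), and $\Delta^kw=0$ on $\Gamma_0$ for every $k\ge0$.

\begin{lem}\label{duality}
Let $T_*\geq0$. Suppose that a regular family is trivial whenever $\partial_\nu w=0$ on $\Gamma_0\times I$ for a bounded open interval $I$ of length $|I|>T_*$. Then (\ref{sys}) is simultaneously approximately controllable in every time $T>T_*$.
\end{lem}

\begin{proof}
The free evolution preserves $C(\Upsilon;\E^r)$, so it is enough to prove that the functions $U_f$ are dense in this space. Take a continuous linear functional that vanishes on all of them. By the Riesz and Radon--Nikodym theorems for measures with values in a Hilbert space \cite{DU}, it has the form
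$$
U\mapsto\int_\Upsilon\langle U(\sigma),\Phi(\sigma)\rangle\,d\mu(\sigma),
$$
with $\mu$ finite and positive and $\Phi:\Upsilon\to\E^{-r-1}$ bounded and Borel. Let $\phi(t;\sigma)$ solve (\ref{adj}) with data $\Phi(\sigma)$. Fix $k_0$ such that $A^{-k_0}\phi$ is bounded in $L^2$, uniformly in $(t,\sigma)$.

Take $\delta>0$ with $T-2\delta>T_*$, take $\zeta$ of class $C^M$ with support in $(-\delta,\delta)$, and define
$$
\psi(t;\sigma)=\sigma\int\zeta(\tau)\phi(t+\tau;\sigma)\,d\tau .
$$
The equation gives
$$
A^k\psi=(-1)^{k+k_0}\sigma^{1-k-k_0}\int\zeta^{(2k+2k_0)}(\tau)\,A^{-k_0}\phi(t+\tau;\sigma)\,d\tau ,
$$
so $(\mu,\psi)$ is a regular family. Let $I=(\delta,T-\delta)$ and $f\in C^\infty_c(\Gamma_0\times I)$. Applying (\ref{dual}) to the control $\int\zeta(\tau)f(x,t-\tau)\,d\tau$ and integrating in $\mu$, we get $\iint f\,\partial_\nu w=0$. Hence $\partial_\nu w=0$ on $\Gamma_0\times I$, and the family is trivial. Letting $\zeta$ run through a sequence that approximates the Dirac mass, we find $\Phi=0$ almost everywhere. The Hahn--Banach theorem gives the density.
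\end{proof}

\section{Unique continuation for superpositions of waves}\label{s3}

In this section $I$ is a bounded open interval. We begin with a lemma on averages of translated functions.

\begin{lem}\label{shear}
Let $(Y,\pi)$ be a finite measure space and let $\kappa:Y\to[-\kappa_0,\kappa_0]$ be measurable. Let $G(t,y)$ be measurable and smooth in $t$, with each $\partial_t^kG$, $k\geq0$, bounded on $\R\times Y$. Set
$$
g(z,t)=\int_YG(t+\kappa(y)z,y)\,d\pi(y).
$$
If $\partial_z^kg(0,t)=0$ for all $k\ge0$ and $t\in I$, then $g(z,t)=0$ whenever $t\in I$ and $\kappa_0|z|<\dist(t,\partial I)$.
\end{lem}

\begin{proof}
The hypothesis says that the $k$-th derivative of $t\mapsto\int\kappa^kG(t,y)\,d\pi$ vanishes on $I$. This function is therefore a polynomial of degree less than $k$ on $I$, and it is zero if $k=0$. Let $P_n$ be the orthonormal Legendre polynomials of $I$, and let $G_n(y)=\int_IG(t,y)P_n(t)\,dt$. We obtain
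\begin{equation}\label{mom}
\int_Y\kappa^kG_n\,d\pi=0,\qquad0\le k\le n .
\end{equation}
Fix $z$ and a test function $\eta$ supported in $\{t\in I:\dist(t,\partial I)>\kappa_0|z|\}$. For $|\kappa|\le\kappa_0$ the function $\eta(\cdot-\kappa z)$ is supported in $I$. Its $n$-th Legendre coefficient is $q_n(\kappa)=\int\eta(t)P_n(t+\kappa z)\,dt$, a polynomial in $\kappa$ of degree at most $n$. By Parseval's identity and (\ref{mom}),
$$
\int\eta(t)g(z,t)\,dt=\int_Y\!\int_I\eta(t-\kappa z)G(t,y)\,dt\,d\pi=\sum_n\int_Yq_n(\kappa)G_n\,d\pi=0 .
$$
The sum and the integral can be exchanged because $\sum_n|q_nG_n|\le\|\eta\|_{L^2}\|G(\cdot,y)\|_{L^2(I)}$.
\end{proof}

We use the classical global form of Holmgren's theorem (see \cite{Jo} and \cite[Section 8.6]{Ho}):

\medskip\noindent
(H) \emph{Let $D\subset\R^n$ be open and connected, and let $D'\subset D$ be open and nonempty. A distribution solution of $W_{tt}=\sigma_0\Delta W$ in $D\times I$ which vanishes in $D'\times I$ also vanishes near every $(X,t)\in D\times I$ with $d_D(X,D')<\sqrt{\sigma_0}\,\dist(t,\partial I)$.}
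\medskip

\begin{proposition}\label{uc}
Let $w$ be the superposition of a regular family. Assume one of the following conditions:
\begin{enumerate}
\item[(i)] $E\subset\Omega$ is open and nonempty, and $w=0$ in $E\times I$;
\item[(ii)] $E=\Gamma_0$, and $\partial_\nu\Delta^kw=0$ on $E\times I$ for all $k\ge0$.
\end{enumerate}
If $\sqrt{\sigma_0}\,|I|>2L(E)$, the family is trivial.
\end{proposition}

\begin{proof}
Put $\kappa(\sigma)=(\sigma_0^{-1}-\sigma^{-1})^{1/2}$. For $(x,z)\in\Omega\times\R$ define
$$
W(x,z,t)=\frac12\int_\Upsilon\big[\psi(x,t+\kappa z;\sigma)+\psi(x,t-\kappa z;\sigma)\big]\,d\mu(\sigma).
$$
Since $\Delta\psi+\kappa^2\psi_{tt}=\sigma_0^{-1}\psi_{tt}$, we have
\begin{equation}\label{lift}
W_{tt}=\sigma_0(\Delta W+W_{zz}),\qquad W|_{z=0}=w,\qquad W=0\ \text{ for }x\in\Gamma_0 .
\end{equation}
At $z=0$ the derivatives of odd order in $z$ vanish, and $\partial_z^{2k}W=(\sigma_0^{-1}\partial_t^2-\Delta)^kw$.

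Choose an open interval $I'\Subset I$ with $\sqrt{\sigma_0}\,|I'|>2L(E)$. For each $x\in E$ apply Lemma \ref{shear}, with $Y=\Upsilon\times\{-1,1\}$, to $W(x,\cdot,\cdot)$ in case (i) and to $\partial_\nu W(x,\cdot,\cdot)$ in case (ii). We find $z_0>0$, independent of $x$, such that $W$, respectively $\partial_\nu W$, vanishes on $E\times(-z_0,z_0)\times I'$.

We claim that $w(x,t)=0$ if $x\in\Omega$, $t\in I'$ and $\sqrt{\sigma_0}\,\dist(t,\partial I')>L(E)$. In case (i) this is (H) with $D=\Omega\times\R$. In case (ii), join $x$ to some $x_1\in\Gamma_0$ by a path of length less than $\sqrt{\sigma_0}\,\dist(t,\partial I')$, and let $B$ be a small ball centered at $(x_1,0)$. The Cauchy data of $W$ vanish on the boundary inside $B$. So the extension of $W$ by zero solves the wave equation in (\ref{lift}) on $D\times I'$, with $D=(\Omega\times\R)\cup B$. Now apply (H) with $D'=B\setminus(\overline\Omega\times\R)$.

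Thus each Fourier coefficient
$$
w_j(t)=\int_\Upsilon\big[\alpha_j(\sigma)e^{i\sqrt\sigma\lambda_jt}+\overline{\alpha_j(\sigma)}e^{-i\sqrt\sigma\lambda_jt}\big]\,d\mu(\sigma)
$$
vanishes on an interval; here the bracket is the $j$-th coefficient of $\psi$. The function $w_j$ is the Fourier transform of a compactly supported measure. It is entire, so that measure is zero. The maps $\sigma\mapsto\pm\sqrt\sigma\lambda_j$ are injective and have disjoint ranges. Hence $\alpha_j=0$ $\mu$-almost everywhere, for every $j$.
\end{proof}

This already solves the problem with an interior control.

\begin{theorem}\label{interior}
Let $d\geq1$ and let $\omega\subset\Omega$ be open and nonempty. The system $u_{tt}-\sigma\Delta u=f\chi_\omega$, $u|_\Gamma=0$, is simultaneously approximately controllable, with controls in $C_c^\infty(\omega\times(0,T))$, in every time $T>2L(\omega)/\sqrt{\sigma_0}$.
\end{theorem}

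\begin{proof}
The right hand side of (\ref{dual}) becomes $\int_0^T\!\int_\omega f\phi$. The proof of Lemma \ref{duality}, without the factor $\sigma$ in $\psi$, reduces the statement to case (i) of Proposition \ref{uc}.
\end{proof}

\section{Regularity of the boundary in an overdetermined problem}\label{s4}

For a boundary control, duality gives condition (ii) of Proposition \ref{uc} only for $k=0$. The result of this section will give the other conditions. Here $d\ge2$, $x=(x',x_d)$, and $\Delta'$ is the Laplacian in the first $d-1$ variables.

We say that $\Gamma$ is of class $C^M$ near a point if it is there the graph of a function of class $C^M$. By the implicit function theorem in these classes \cite{Ko}, this does not depend on the Cartesian coordinates used.

We need two linear estimates. Let $B$ be the unit ball and $B^+=B\cap\{y_d>0\}$. In this section $\|\cdot\|$ is the norm of $H^d(B^+)$, multiplied by a constant so that $\|UV\|\le\|U\|\,\|V\|$. We write $\|U\|_i=\sum_{|\beta|\le i}\|\partial^\beta U\|$.

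\begin{lem}\label{linear}
Let $U,h,R,H$ be smooth on $\{y_d\ge0\}$, with compact support in $B$. If $U=0$ on $\{y_d=0\}$, then
\begin{equation}\label{l1}
\|U\|_2\le C\|\Delta U\| .
\end{equation}
If $R=0$ and $\partial_dR=H$ on $\{y_d=0\}$, then
\begin{equation}\label{l2}
\|h\|_2+\|R\|_2\le C\big(\|\Delta h\|+\|\Delta R+\Delta'h\|+\|H\|_1\big).
\end{equation}
\end{lem}

\begin{proof}
The standard estimate for the Dirichlet problem is
\begin{equation}\label{l3}
\|U\|_2\le C\big(\|\Delta U\|+\|U(\cdot,0)\|_{H^{d+3/2}(\R^{d-1})}\big),
\end{equation}
and it contains (\ref{l1}). To prove (\ref{l2}), put $F=\Delta h$ and $G=\Delta R+\Delta'h$. Take the Fourier transform in $y'$, with dual variable $\xi$, and write $\rho=|\xi|$ and $s=y_d$. Integration by parts gives
\begin{align*}
\int_0^\infty\hat Ge^{-\rho s}ds&=-\hat H(\xi,0)-\rho^2\int_0^\infty\hat he^{-\rho s}ds,\\
\int_0^\infty\hat Fse^{-\rho s}ds&=\hat h(\xi,0)-2\rho\int_0^\infty\hat he^{-\rho s}ds .
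\end{align*}
Eliminating the last integral,
$$
\rho\,\hat h(\xi,0)=\int_0^\infty(\rho s\hat F-2\hat G)e^{-\rho s}ds-2\hat H(\xi,0).
$$
By the Cauchy--Schwarz inequality,
$$
\rho^{d+3/2}|\hat h(\xi,0)|\le C\rho^d\big(\|\hat F(\xi,\cdot)\|_{L^2}+\|\hat G(\xi,\cdot)\|_{L^2}\big)+2\rho^{d+1/2}|\hat H(\xi,0)| .
$$
Take the $L^2$ norm in $\xi$ and use the trace theorem for $H$. As $h(\cdot,0)$ is supported in the unit ball, its homogeneous and inhomogeneous $H^{d+3/2}$ norms are equivalent. Hence $\|h(\cdot,0)\|_{H^{d+3/2}}$ is bounded by the right hand side of (\ref{l2}). Now apply (\ref{l3}) to $h$, and then (\ref{l1}) to $R$.
\end{proof}

\begin{theorem}\label{free}
Let $x_0\in\Gamma_0$, and let $K\subset\Omega\cup\Gamma_0$ be a compact neighborhood of $x_0$ in $\overline\Omega$. Suppose that $v\in C^\infty(K)$ satisfies
\begin{gather}
\partial_\nu v=0,\qquad\Delta^kv=0\quad(k\ge0)\qquad\text{on }\Gamma\cap K,\label{over}\\
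\|\Delta^kv\|_{C^{d+2}(K)}\le C^{k+1}M_{2k}\quad(k\ge0).\label{growth}
\end{gather}
If $\partial_\nu\Delta v(x_0)\neq0$, then $\Gamma$ is of class $C^M$ near $x_0$.
\end{theorem}

\begin{proof}
\emph{Step 1: change of variables.} On $\Gamma$ near $x_0$ we have $\nabla v=0$. So $D^2v$ annihilates tangent vectors, and $D^2v=(\Delta v)\,\nu\otimes\nu=0$. In the same way $D^3v=(\partial_\nu\Delta v)\,\nu\otimes\nu\otimes\nu$. After a rigid motion and multiplication of $v$ by a constant, we may assume that $x_0=0$ and that the inner normal at $0$ and $\nabla\Delta v(0)$ are both $(0,\dots,0,1)$. Then $v=x_d^3/6+O(|x|^4)$, and
\begin{equation}\label{jets}
\Delta'v=0,\qquad\nabla\Delta'v=|\nu'|^2\,\nabla\Delta v\qquad\text{on }\Gamma\text{ near }0 .
\end{equation}

Extend $v$ smoothly across $\Gamma$. For small $\epsilon>0$ put $v^\epsilon(x)=\epsilon^{-3}v(\epsilon x)$ and $p=\Delta v^\epsilon$. In each space $C^l([-2,2]^d)$ we have $v^\epsilon=x_d^3/6+O(\epsilon)$ and $p=x_d+O(\epsilon)$. In this cube $\partial_dp>0$ and $p$ vanishes on the rescaled boundary, so the rescaled domain is $\{p>0\}$.

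The map $y=(x',p(x))$ has a smooth inverse on $\overline B$, of the form
$$
x=(y',\,y_d+h(y)),\qquad h=O(\epsilon)\ \text{ in each }C^l(\overline B).
$$
Near $0$ the rescaled boundary is the graph $x_d=h(x',0)$. On $B^+$ define
$$
R(y)=\Delta'v^\epsilon(x),\qquad V_k(y)=\Delta^kv^\epsilon(x)=\epsilon^{2k-3}(\Delta^kv)(\epsilon x)\quad(k\ge2).
$$
With constants independent of $\epsilon$ and $k$,
\begin{equation}\label{small}
\|h\|_2+\|R\|_2\le C\epsilon,\qquad\|V_k\|_2\le\epsilon\,C^{k+1}M_{2k}.
\end{equation}

For $1\le i\le d$, the derivative $\partial/\partial x_i$ becomes
$$
D_i=\partial_i-b_i\partial_d,\qquad b_i=\frac{\partial_ih}{1+\partial_dh}.
$$
The Laplacian becomes $\mathcal L=\sum_iD_i^2$, and $p$ becomes $y_d$. Therefore
$$
\mathcal Ly_d=V_2,\qquad\mathcal LR=\sum_{i<d}D_i^2y_d,\qquad\mathcal LV_k=V_{k+1}.
$$
From $b_i=\partial_ih-b_i\partial_dh$ we get
$$
D_i^2y_d=-D_ib_i=-\partial_i^2h+Q_i,\qquad Q_i=\partial_i(b_i\partial_dh)+b_i\partial_db_i .
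$$
With all derivatives now taken in $y$, the equations in $B^+$ are
\begin{equation}\label{chain}
\Delta h=-V_2+\sum_{i\le d}Q_i,\qquad
\Delta R+\Delta'h=(\Delta-\mathcal L)R+\sum_{i<d}Q_i,\qquad
\mathcal LV_k=V_{k+1}.
\end{equation}
Since $\partial_dR=\partial_{x_d}\Delta'v^\epsilon/\partial_{x_d}p$, conditions (\ref{over}) and (\ref{jets}) give, on $\{y_d=0\}$,
\begin{equation}\label{bc}
V_k=0,\qquad R=0,\qquad\partial_dR=H,\qquad\text{where }H=\frac{|\nabla'h|^2}{1+|\nabla'h|^2}.
\end{equation}

\emph{Step 2: weighted norms.} Fix $\eta\in C_c^\infty(B)$ equal to $1$ for $|y|\le1/2$. Let $\tau$ be a unit vector with $\tau_d=0$, let $N\geq1$ be an integer, and let $0\le\theta\le1$. Define
$$
Z_nU=\eta^n\partial_\tau^nU,\qquad Z_0U=U,\qquad
m_n=\begin{cases}\theta^n/M_n,&n\le N,\\0,&n>N,\end{cases}
$$
and, for integers $\ell,i\geq0$, the finite sums
$$
[U]_\ell=\sum_{n\ge0}m_{n+\ell}\|Z_nU\|,\qquad[U]_{\ell,i}=\sum_{|\beta|\le i}[\partial^\beta U]_\ell .
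$$
From now on, no constant depends on $\epsilon,\tau,N,\theta,\ell$ or $k$. As $a_n\ge1$ is nondecreasing,
$$
\binom njm_{n+\ell}\le m_j\,m_{n-j+\ell},\qquad n\,m_{n+\ell}\le\theta\,m_{n+\ell-1},\qquad m_{n+1}\le m_n .
$$
The first inequality and Leibniz's rule give
\begin{equation}\label{prod}
[UV]_\ell\le[U]_0[V]_\ell,\qquad[UV]_{0,1}\le[U]_{0,1}[V]_{0,1}.
\end{equation}
The second one, with the identity $\partial_iZ_n=Z_n\partial_i+n(\partial_i\eta)Z_{n-1}\partial_\tau$ used once or twice, gives
\begin{equation}\label{comm}
\sum_nm_{n+\ell}\|\partial^\beta Z_nU-Z_n\partial^\beta U\|\le C\theta\,[U]_{\ell,|\beta|},\qquad|\beta|\le2 .
\end{equation}
The third one, with $Z_nU=\eta^2Z_{n-2}\partial_\tau^2U$ for $n\geq2$, gives
\begin{equation}\label{shift}
[U]_\ell\le Cm_\ell\|U\|_1+C[U]_{\ell+2,2}.
\end{equation}

For $n\ge1$ the functions $Z_nV_k$, $Z_nh$, $Z_nR$, $Z_nH$ have compact support in $B$. Since $\tau$ is tangential, (\ref{bc}) gives $Z_nV_k=Z_nR=0$ and $\partial_dZ_nR=Z_nH$ on $\{y_d=0\}$. Apply Lemma \ref{linear} to these functions, sum with the weights, and add the term $n=0$. The commutators are absorbed by (\ref{comm}) if $\theta\le\theta_0$, for a small constant $\theta_0>0$. Writing
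$$
X=[h]_{0,2}+[R]_{0,2},
$$
we obtain
\begin{gather}
[V_k]_{\ell,2}\le Cm_\ell\|V_k\|_2+C[\Delta V_k]_\ell,\label{w1}\\
X\le C\big(\epsilon+[\Delta h]_0+[\Delta R+\Delta'h]_0+[H]_{0,1}\big).\label{w2}
\end{gather}

\emph{Step 3: an a priori bound.} Suppose that $X\le X_0$, where $X_0$ is a small constant. Expanding $b_i$ and $H$ in geometric series and using (\ref{prod}), we find
\begin{equation}\label{nonlin}
[b_i]_{0,1}\le CX,\qquad[Q_i]_0+[H]_{0,1}\le CX^2,\qquad[(\Delta-\mathcal L)U]_\ell\le CX[U]_{\ell,2}.
\end{equation}
We have $\Delta V_k=V_{k+1}+(\Delta-\mathcal L)V_k$. If $X_0$ is small, the last term is absorbed in (\ref{w1}), and
$$
[V_k]_{\ell,2}\le Cm_\ell\|V_k\|_2+C[V_{k+1}]_\ell .
$$
Use this with $\ell+2$ in place of $\ell$, together with (\ref{shift}):
$$
[V_k]_\ell\le C_1m_\ell\|V_k\|_2+C_1[V_{k+1}]_{\ell+2}.
$$
We iterate from $k=2$, $\ell=0$. The iteration stops because $[\,\cdot\,]_\ell=0$ for $\ell>N$. By (\ref{small}) and $M_{2j+4}\le C^{j+1}M_{2j}$, after decreasing $\theta_0$,
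$$
[V_2]_0\le\sum_{j\ge0}C_1^{j+1}\frac{\theta^{2j}}{M_{2j}}\,\epsilon\,C^{j+3}M_{2j+4}\le C\epsilon .
$$
Inserting this bound, (\ref{chain}) and (\ref{nonlin}) in (\ref{w2}), we get $X\le C_2(\epsilon+X^2)$. Decrease $X_0$ so that $C_2X_0\le1/2$. For $\theta\le\theta_0$ we have shown that
\begin{equation}\label{boot}
X\le X_0\quad\Longrightarrow\quad X\le2C_2\epsilon .
\end{equation}

\emph{Step 4: conclusion.} Fix $\epsilon$ so small that $2C_2\epsilon<X_0$ and $\|h\|_2+\|R\|_2<X_0$. For given $N$ and $\tau$, $X$ is a polynomial in $\theta$ which equals $\|h\|_2+\|R\|_2$ at $\theta=0$. By (\ref{boot}) it never takes the value $X_0$ on $[0,\theta_0]$. So $X\le X_0$ at $\theta=\theta_0$, for all $N$ and $\tau$. The Sobolev embedding gives
$$
|\partial_\tau^nh(y',0)|\le C\theta_0^{-n}M_n,\qquad|y'|\le1/2,\quad n\ge0 .
$$
By polarization, the mixed tangential derivatives of order $n$ satisfy the same bound with an additional factor $n^n/n!\le e^n$. Thus $h(\cdot,0)$ is of class $C^M$ near $0$.
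\end{proof}

\section{Existence of simultaneous boundary controls}\label{s5}

\subsection{Smooth boundaries}

We say that $\Gamma_0$ is \emph{nowhere of class} $C^M$ if there is no point of $\Gamma_0$ near which $\Gamma$ is of class $C^M$.

\begin{theorem}\label{main}
Let $d\ge2$, and assume that $\Gamma_0$ is nowhere of class $C^M$. Then, for every compact $\Upsilon\subset(0,\infty)$, system (\ref{sys}) is simultaneously approximately controllable in every time
$$
T>\frac{2L(\Gamma_0)}{\sqrt{\sigma_0}} .
$$
\end{theorem}

\begin{proof}
Let $w$ be the superposition of a regular family, with $\partial_\nu w=0$ on $\Gamma_0\times I$ and $\sqrt{\sigma_0}\,|I|>2L(\Gamma_0)$. We prove by induction that $\partial_\nu\Delta^jw=0$ on $\Gamma_0\times I$ for all $j$.

Assume this for some $j$, and fix $(x_0,t)\in\Gamma_0\times I$. The function $v=\Delta^jw(\cdot,t)$ satisfies (\ref{over}). It satisfies (\ref{growth}) by (\ref{reg}) and (\ref{fam}). As $\Gamma$ is not of class $C^M$ near $x_0$, Theorem \ref{free} gives $\partial_\nu\Delta^{j+1}w(x_0,t)=0$.

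By Proposition \ref{uc} the family is trivial, and Lemma \ref{duality} applies.
\end{proof}

The hypothesis is generic, by the usual category argument.

\begin{proposition}
Let $d\ge2$. Among bounded smooth domains, with the $C^\infty$ topology on the embeddings of the boundary, those whose whole boundary is nowhere of class $C^M$ form a residual set.
\end{proposition}

\begin{proof}
All boundaries close to a given one are described by graphs $x_d=g(x')$ in a fixed finite set of coordinate cylinders. Fix one cylinder, a ball $D$ in its base with rational center and radius, and an integer $C$. The boundaries with $|\partial^\beta g|\le C^{|\beta|+1}M_{|\beta|}$ on $D$ for all $\beta$ form a closed set.

This set has empty interior. Indeed, for any $k\geq1$ and $0\neq\eta\in C_c^\infty(D)$, the perturbation $n^{-k}\eta(x')\cos(nx_1)$ tends to $0$ in $C^{k-1}$ and is unbounded in $C^{k+1}$ as $n\to\infty$. A boundary which is of class $C^M$ near some point belongs to one of these countably many sets.
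\end{proof}

\begin{rem}
An explicit example is the plane domain given in polar coordinates by
$$
r<1+\delta\sum_{n\ge1}2^{-n^2}\cos(2^n\vartheta),\qquad0<\delta<1 .
$$
It is smooth, and it tends to the disk in $C^\infty$ as $\delta\to0$. If the series were Gevrey of order $2$ on an arc, it would be so on the whole circle, because its tails have arbitrarily small periods. Its coefficients would then be $O(\exp(-c2^{n/2}))$, which is false. So Theorem \ref{main} applies to every arc $\Gamma_0$.
\end{rem}

\subsection{Plane domains with a corner}

One singular point can replace the hypothesis of Theorem \ref{main}.

\begin{theorem}\label{corner}
Let $d=2$. Suppose that, in polar coordinates centered at $P\in\Gamma$,
$$
\Omega\cap\{r<r_0\}=\{0<r<r_0,\ 0<\vartheta<\alpha\},\qquad0<\alpha<2\pi,\quad\alpha/\pi\notin\mathbb Q,
$$
and that $\Gamma_0$ contains the segment $\{0<r<r_0,\ \vartheta=0\}$. Then (\ref{sys}) is simultaneously approximately controllable in every time $T>2L(\{P\})/\sqrt{\sigma_0}$.
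\end{theorem}

\begin{proof}
Let $p_m=m\pi/\alpha$. Let $\pi_m$ be the probability measure on $(-1,1)$ proportional to $(1-y^2)^{p_m-1/2}dy$, and put $\mathcal J_m(s)=\int\cos(sy)\,d\pi_m(y)$. By Poisson's formula, $s^{p_m}\mathcal J_m(s)$ is a multiple of the Bessel function $J_{p_m}(s)$. Since $e_j\in H^1_0(\Omega)$, separation of variables gives
$$
e_j=\sum_{m\ge1}c_{jm}\,r^{p_m}\mathcal J_m(\lambda_jr)\sin(p_m\vartheta),\qquad r<r_0 .
$$
Put $\rho_j=\min(r_0,1/\lambda_j)$. We have $|\mathcal J_m|\le1$, and $\mathcal J_m\ge\cos1$ on $[0,1]$. Integrating $e_j^2$ over $\{r<\rho_j\}$ we obtain $|c_{jm}|\le Cm^{1/2}\rho_j^{-p_m-1}$.

It follows that, for each $N$ and $0<r\le r_0/2$,
\begin{equation}\label{tail}
\Big|\partial_\vartheta e_j(r,0)-\sum_{m<N}p_mc_{jm}r^{p_m}\mathcal J_m(\lambda_jr)\Big|\le C_N\,\rho_j^{-2}\,(r/\rho_j)^{p_N}.
\end{equation}
For $r\le\rho_j/2$, one sums the tail of the series. For $r\ge\rho_j/2$, each term on the left is bounded separately. For the first term we use $|\nabla e_j(r,0)|\le C\rho_j^{-2}$, which is the elliptic estimate in a half disk of radius comparable to $\rho_j$.

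Now take a regular family with $\partial_\nu w=0$ on $\Gamma_0\times I$ and $\sqrt{\sigma_0}\,|I|>2L(\{P\})$. The coefficients $\psi_j$ and $w_j$ decay faster than any power of $\lambda_j$, uniformly. The coefficient of $\sin(p_m\vartheta)$ in $w$ is therefore $r^{p_m}g_m(r,t)$, where
$$
g_m(r,t)=\sum_jc_{jm}w_j(t)\mathcal J_m(\lambda_jr)
$$
is smooth and even in $r$. By (\ref{tail}), for $t\in I$ and every $N$,
$$
\sum_{m<N}p_mr^{p_m}g_m(r,t)=O(r^{p_N})\qquad\text{as }r\to0^+ .
$$
The exponents $p_m+2k$, with $m\ge1$ and $k\ge0$, are pairwise distinct because $\pi/\alpha$ is irrational. Hence all the Taylor coefficients of $g_m(\cdot,t)$ at $r=0$ vanish.

Since $\psi_j''+\sigma\lambda_j^2\psi_j=0$ and $\pi_m$ is even,
$$
g_m(r,t)=\int_\Upsilon\!\int_{-1}^1G_m\Big(t+\frac{ry}{\sqrt\sigma};\sigma\Big)\,d\pi_m(y)\,d\mu(\sigma),\qquad G_m=\sum_jc_{jm}\psi_j .
$$
Lemma \ref{shear} gives $g_m(r,t)=0$ for $t\in I$ and $r<\sqrt{\sigma_0}\,\dist(t,\partial I)$, and this region does not depend on $m$. Choose $I'\Subset I$ with $\sqrt{\sigma_0}\,|I'|>2L(\{P\})$. Then $w=0$ in $\omega\times I'$, where $\omega=\Omega\cap\{r<r_1\}$ and $r_1>0$ is small. As $L(\omega)\le L(\{P\})$, the family is trivial by Proposition \ref{uc}. We conclude with Lemma \ref{duality}.
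\end{proof}

\section{Limits of the simultaneous controllability}\label{s6}

We now show that the preceding results cannot be improved in three directions. Part (a) below is the classical obstruction for one equation. The analyticity argument in (b) is used for the Schr\"odinger equation in \cite{BE}.

\begin{proposition}\label{neg}
\begin{enumerate}
\item[(a)] If $T<2L(\Gamma_0)/\sqrt{\sigma_0}$, system (\ref{sys}) is not simultaneously approximately controllable.
\item[(b)] If $\Upsilon$ is infinite and $U^0\ne0$ does not depend on $\sigma$, no control gives $(u,u_t)(T;\sigma)=0$ for all $\sigma\in\Upsilon$.
\item[(c)] Let $\Omega$ be an interval, a box or a ball, and let $\Upsilon$ have nonempty interior. There are a smooth $U^0$, independent of $\sigma$, and $c>0$ such that
$$
\max_{\sigma\in\Upsilon}\|(u,u_t)(T;\sigma)\|_{L^2\times H^{-1}}\ge c
$$
for every $T$ and every control in $L^2(\Gamma\times(0,T))$.
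\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $x_1\in\Omega$ with $d_\Omega(x_1,\Gamma_0)>\sqrt{\sigma_0}\,T/2$. Let $\phi\neq0$ solve the adjoint equation with $\sigma=\sigma_0$ and with smooth data at time $T/2$ supported close to $x_1$. By finite speed of propagation, $\partial_\nu\phi=0$ on $\Gamma_0\times(0,T)$. By (\ref{dual}), the states $U_f(\sigma_0)$ are not dense.

(b) By (\ref{modes}), $(u_j,u_j')(T;\sigma)$ is an entire function of $\sigma$. If it vanishes on the infinite compact set $\Upsilon$, it also vanishes at $\sigma=0$, where it equals $(u_j^0+Tu_j^1,u_j^1)$. So $U^0=0$.

(c) There is a nonzero finite sum $v=\sum_{j\in S}v_je_j$ with $\partial_\nu v=0$ on $\Gamma$ and with $\max_S\lambda_j/\min_S\lambda_j$ as close to $1$ as we wish. In the box $\prod_i(0,l_i)$ take, for large $n$,
$$
v=\prod_{i=1}^d\left(\frac{\sin(n\pi x_i/l_i)}n-\frac{\sin((n+2)\pi x_i/l_i)}{n+2}\right).
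$$
In a ball take a suitable combination of two consecutive radial eigenfunctions of high order.

We can then choose $\tau>0$ such that $\sigma^{(j)}=\tau^2/\lambda_j^2\in\Upsilon$ for all $j\in S$. By (\ref{modes}), the function $q(t)=\sum_{j\in S}\lambda_j^2v_j\,u_j(t;\sigma^{(j)})$ satisfies
$$
q''+\tau^2q=-\tau^2\int_\Gamma f\,\partial_\nu v\,d\gamma=0 .
$$
For $U^0=(0,v)$ we get $q'(T)^2+\tau^2q(T)^2=(\sum_S\lambda_j^2v_j^2)^2>0$, whatever $T$ and $f$ are.
\end{proof}

Thus a square is not simultaneously approximately controllable for an interval of velocities, even from its whole boundary. A rhombus whose angles are irrational multiples of $\pi$ is, from an arbitrarily short segment ending at a vertex.

\section{Exact control in average with small deviations}\label{s7}

In this section $\Gamma$ is smooth and $\Upsilon=[\sigma_0,\sigma_1]$ with $\sigma_0<\sigma_1$. We fix a probability density $\varrho\in C^2(\Upsilon)$ with $\varrho(\sigma_0)>0$. Up to normalization, the average in \cite{AC} corresponds to a constant $\varrho$. Solutions of (\ref{adj}) satisfy the direct inequality \cite{Li}
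\begin{equation}\label{direct}
\|\partial_\nu\phi\|_{L^2(\Gamma\times(0,T))}\le C\|\Phi\|_{\E^0},
\end{equation}
uniformly in $\sigma\in\Upsilon$. We assume that the slowest equation is observable in some time $T_0$:
\begin{equation}\label{obs}
\|(\phi,\phi_t)(0)\|_{\E^0}\le C\|\partial_\nu\phi\|_{L^2(\Gamma_0\times(0,T_0))}\qquad\text{if }\phi_{tt}+\sigma_0A\phi=0 .
\end{equation}
This is the usual inequality for a single wave equation. It holds under the multiplier condition of \cite{Li} or the geometric control condition of \cite{BLR}.

\begin{theorem}\label{average}
Let $d\geq2$, let $\Gamma_0$ be nowhere of class $C^M$, assume (\ref{obs}), and let $T>T_0$. There is an integer $k\ge1$ with the following property. For all $U^0,U_T\in\E^{2k}$ and $\varepsilon>0$ there is $f\in H_0^{2k}(0,T;L^2(\Gamma_0))$ such that
$$
\int_\Upsilon(u,u_t)(T;\sigma)\,\varrho(\sigma)\,d\sigma=U_T,\qquad\sup_{\sigma\in\Upsilon}\|(u,u_t)(T;\sigma)-U_T\|_{\E^{2k-1}}<\varepsilon .
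$$
\end{theorem}

\begin{proof}
Fix $T_1\in(T_0,T)$ and put $J=(0,T_1)$. The solution built in the proof of Proposition \ref{neg}(a) shows that (\ref{obs}) implies $\sqrt{\sigma_0}\,T_0\ge2L(\Gamma_0)$. So Theorem \ref{main} applies in time $T_1$. Transporting the target from $T$ to $T_1$ by the free evolution, we see that simultaneous approximate controllability in time $T$ holds with controls supported in $J$.

Put $c=\sqrt\sigma$, $c_i=\sqrt{\sigma_i}$, $\Lambda=A^{1/2}$ and $s=t-T$. Note that $s$ stays away from $0$ for $t\in J$. Let $\Phi=(\phi^0,\phi^1)$ be a finite sum of modes, independent of $\sigma$. Then $\phi=\cos(cs\Lambda)\phi^0+(c\Lambda)^{-1}\sin(cs\Lambda)\phi^1$. On $\Gamma_0\times J$ define
$$
Y\Phi=\int_\Upsilon\sigma^{1-k}\varrho(\sigma)\,\partial_\nu\phi\,d\sigma=\int_{c_0}^{c_1}g(c)\,\partial_\nu\phi\,dc,\qquad g(c)=2c^{3-2k}\varrho(c^2).
$$
Two integrations by parts in $c$ give
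\begin{gather*}
Y\Phi=s^{-1}\big(g(c_1)\partial_\nu\xi_{c_1}-g(c_0)\partial_\nu\xi_{c_0}\big)+Y'\Phi,\\
\xi_c=\Lambda^{-1}\sin(cs\Lambda)\phi^0-c^{-1}\Lambda^{-2}\cos(cs\Lambda)\phi^1 .
\end{gather*}
The remainder $Y'\Phi$ consists of endpoint values and integrals in $c$, with bounded coefficients, of $\partial_\nu\cos(cs\Lambda)\Lambda^{-2}\phi^0$ and $\partial_\nu\sin(cs\Lambda)\Lambda^{-3}\phi^1$. By (\ref{direct}), its norm in $L^2(\Gamma_0\times J)$ is at most $C_k\|\Phi\|_{\E^{-2}}$.

Each $\xi_c$ is a free wave of velocity $c$, and the $\E^0$ norm of its data is comparable to $\|\Phi\|_{\E^{-1}}$. Hence $Y$ extends to a bounded operator from $\E^{-1}$ to $L^2(\Gamma_0\times J)$. By (\ref{direct}) and (\ref{obs}),
\begin{equation}\label{fred}
\|Y\Phi\|_{L^2}\ge\big(C_0^{-1}g(c_0)-C_0\,g(c_1)\big)\|\Phi\|_{\E^{-1}}-C_k\|\Phi\|_{\E^{-2}},
\end{equation}
where $C_0$ does not depend on $k$. Since $g(c_1)/g(c_0)\to0$ as $k\to\infty$, we can fix $k$ so that the first coefficient is positive.

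Let $F=H_0^{2k}(J;L^2(\Gamma_0))$, with the norm $\|\partial_t^{2k}f\|_{L^2}$. Let $\Pi$ be the orthogonal projection of $L^2(\Gamma_0\times J)$ onto the orthogonal complement of the polynomials in $t$ of degree less than $2k$ with coefficients in $L^2(\Gamma_0)$. Then $\partial_t^{2k}$ is an isometry from $F$ onto the range of $\Pi$. For $f\in F$, integration by parts in (\ref{dual}) gives
$$
\langle U_f(\sigma),\Phi\rangle=(-1)^{k+1}\sigma^{1-k}\int_J\!\int_{\Gamma_0}\partial_t^{2k}f\;\partial_\nu A^{-k}\phi\,d\gamma\,dt .
$$
With (\ref{direct}), this implies
\begin{equation}\label{each}
\sup_\sigma\|U_f(\sigma)\|_{\E^{2k-1}}\le C\|f\|_F .
\end{equation}
It also implies that $\mathcal Sf=\int U_f\,\varrho\,d\sigma$ defines a bounded operator $\mathcal S:F\to\E^{2k}$, whose adjoint is $\Pi YA^{-k}$ up to isometries.

The operator $(1-\Pi)Y$ is compact. To see this, consider the map $\Phi\mapsto\int_J\eta(t)\,Y\Phi\,dt\in L^2(\Gamma_0)$. If $\eta\in C_c^\infty(J)$, two integrations by parts in $t$ and (\ref{direct}) show that it is bounded on $\E^{-2}$, hence compact on $\E^{-1}$. By approximation in operator norm it is compact for every $\eta\in L^2(J)$, and in particular for polynomials.

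By (\ref{fred}), $\Pi Y$ is bounded below up to compact terms, so its range is closed. Therefore the range of $\mathcal S$ is closed. It is dense by the first paragraph of the proof. Thus $\mathcal S$ is onto and has a bounded right inverse.

Finally, choose a smooth control $f_1$, supported in $J$, which brings all the solutions within $\delta$ of $U_T$ in $\E^{2k}$. The average of the errors has norm at most $\delta$. It is cancelled by $\mathcal Sf_2$ for some $f_2$ with $\|f_2\|_F\le C\delta$. By (\ref{each}), the control $f=f_1+f_2$ has both required properties if $\delta$ is small.
\end{proof}

\section{Conclusions}

In a generic smooth domain of dimension at least two, one does not need to know the velocity in order to control the wave equation approximately from the boundary. Upper and lower bounds for it are enough, and the time threshold is that of the slowest wave alone. Intervals, boxes and balls behave differently, because the normal derivatives of their eigenfunctions are linearly dependent. Experiments in those domains cannot detect this form of robustness.

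Three questions remain open. Our argument gives no bound for the size of the control as $\varepsilon\to0$. It does not cover analytic boundaries such as ellipses, and we do not know whether ``nowhere analytic'' is enough in Theorem \ref{main}. Finally, Theorem \ref{average} needs regular data, so it does not settle exact controllability in average to rest for all data in $L^2\times H^{-1}$.

\end{document}
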